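# The Exact Recovery Threshold of Masked Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked symmetric nonnegative matrix factorization (Masked SymNMF) fits only the observed entries of an adjacency matrix. In experiments it detects communities better than factorizing the zero-imputed matrix. We ask how many observations it needs in order to classify every node, in a block model where each pair is observed with probability $t\log n/n$. For two communities we determine the sharp threshold $t_{\rm mask}$ and the misclassification exponent below it. This threshold is always strictly smaller than that of the best possible method based on the zero-imputed matrix. It exceeds the information-theoretic threshold by less than 1. The two coincide exactly when the edge probabilities satisfy $p+q=1$ and $p/q\le e^2$. For any number of communities, we prove optimality when $p+q=1$ and $p\le0.87$, and asymptotic optimality as $p\downarrow q$. The proofs rest on a row-by-row description of all near-optimal critical points, which include the limit points of suitably initialized alternating nonnegative least squares.

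## 1. Introduction

### 1.1 Background and Motivation

SymNMF [2] clusters a network by approximating its adjacency matrix $X$ by $UU^T$ with $U\ge0$. When only the entries in a set $E$ are known, Liu, Gu and Zhang [1] propose the **Masked SymNMF** model

$$\min_{U\in\mathbb R_+^{n\times k}} f(U)=\tfrac12\|\mathcal P_E(X-UU^T)\|_F^2, \tag{1.1}$$

where $\mathcal P_E$ sets the entries outside $E$ to zero. Extending the splitting method of Zhu et al. [3], they solve (1.1) by alternating nonnegative least squares (ANLS). Their theorems concern optimization. The advantage of masking over zero imputation is supported by experiments.

A standard model for such data is the **censored stochastic block model**. Its information-theoretic threshold was studied for $p+q=1$ in [4, 5] and found in general by Dhara, Gaudio, Mossel and Sandon [6, 7]. They attain it by spectral methods whose weights depend on the model parameters. The zero-imputed matrix is an ordinary block model, whose threshold is also known [8, 9].

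These results do not locate (1.1), which uses no model parameter except $k$. Existing guarantees for symmetric NMF in block models [10, 11] are consistency results for other estimators on fully observed graphs. The row-wise bounds for least-squares matrix completion in [13, 14] assume at least order $\log^3n$ observations per row and show that all rows are close to the truth. At the exact recovery threshold there are only order $\log n$ observations per row, and some rows are a constant distance from the truth.

We therefore ask: **how many observations does Masked SymNMF need to recover all communities, and how does this compare with zero imputation and with the best possible method?**

### 1.2 Contributions

- We show that each row of a near-optimal critical point is, up to $o(1)$ and a small exceptional set, an explicit projection of that node's empirical edge frequencies (Theorem 1). The number and sizes of the communities are arbitrary.
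- For two equal communities with edge probabilities $p>q$, we prove that the sharp threshold is
$$t_{\rm mask}=\frac{2}{\min_{q\le\theta\le p}\big[\,2-e^{-\mathrm{KL}(\theta\|p)}-e^{-\mathrm{KL}(\theta\|q)}\big]}, \tag{1.2}$$
where KL is the divergence between Bernoulli laws (Theorem 2).
- We prove $t_{\rm opt}\le t_{\rm mask}<\min\{t_{\rm opt}+1,\ t_{\rm zero}\}$ and characterize equality (Theorem 3). Here $t_{\rm opt}$ and $t_{\rm zero}$ are the information-theoretic thresholds with and without knowledge of the mask.
- For every $k$ we give two regimes in which Masked SymNMF is optimal or asymptotically optimal (Theorem 4).

The leave-one-out idea in Lemma 3 is borrowed from [12, 13]. The use of degree profiles in Lemma 4 follows [6, 7, 8]. The main additional difficulty is that the factor is not unique: removing one node may rotate the whole solution, and the sign constraints then act on different rows. We handle this by freezing finitely many global averages before leaving a node out.

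### 1.3 Outline of the Paper

Section 2 presents the network model and the solutions we study. Section 3 describes their rows. Section 4 derives and compares the thresholds. Section 5 concludes.

## 2. Masked SymNMF on a Censored Network

### 2.1 The Network Model

Fix $k\ge2$ and $t>0$, and put $d=t\log n$ and $\alpha=d/n$. Node $i$ has label $\sigma_i\in[k]$, and the communities $C_a$ satisfy $|C_a|/n\to\pi_a>0$. The labels are fixed. For independent random labels, our results apply conditionally.

Let $B\in(0,1)^{k\times k}$ be positive definite, and assume that
$$\mathcal Z=\{Z\in\mathbb R_+^{k\times k}:ZZ^T=B\}$$
is nonempty. For $i<j$, draw $X_{ij}=X_{ji}\sim\mathrm{Bernoulli}(B_{\sigma_i\sigma_j})$, and put $(i,j)$ and $(j,i)$ in $E$ with probability $\alpha$, all independently. There are no loops, so $X_{ii}=0$ is known and $E$ contains the diagonal, as in [1, Lemma 4].

The **planted partition** has $\pi_a=1/k$ and $B=(p-q)I+qJ$, where $0<q<p<1$ and $J$ is the all-ones matrix. In this case $B^{1/2}\in\mathcal Z$. Define
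$$\rho=\sqrt{pq}+\sqrt{(1-p)(1-q)},\qquad t_{\rm opt}=\frac{k}{2(1-\rho)},\qquad t_{\rm zero}=\frac{k}{(\sqrt p-\sqrt q)^2}.$$
With independent uniform labels, no method recovers the partition with probability tending to one if $t<t_{\rm opt}$ [7, Theorem 1.4]. No method that sees only $\mathcal P_E(X)$ does so if $t<t_{\rm zero}$ [8, 9]. Both bounds are sharp.

Write $W$ for the indicator matrix of $E$, and call $j$ a *neighbor* of $i$ if $W_{ij}=1$. Put
$$A=\mathcal P_E(X),\qquad M^*=(B_{\sigma_i\sigma_j}),\qquad \Delta=W-\alpha J,\qquad \Delta'=A-\alpha M^*.$$
Rows are written as column vectors $u_i$, $z_a$. The matrix $Z_\sigma$ has rows $z_{\sigma_i}$, so $Z_\sigma Z_\sigma^T=M^*$.

"With high probability" (w.h.p.) means with probability $1-o(1)$. The letter $C$ denotes constants independent of $n$, and $n$ is always large. By [15, Theorem 5.2] and Chernoff's bound, w.h.p.
$$\|\Delta\|_2,\ \|\Delta'\|_2\le C\sqrt d,\qquad \max_i\sum_jW_{ij}\le C_0d \tag{2.1}$$
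for a constant $C_0$. We work on this event.

### 2.2 Admissible Solutions and the ANLS Framework

Fix any sequence $\eta_n\downarrow0$. A critical (KKT) point $U$ of (1.1) is **admissible** if
$$f(U)\le f(Z_\sigma)+\eta_n\,nd.$$
The right side does not depend on $Z\in\mathcal Z$. Global minimizers exist, because $f(U)\ge\frac12\sum_i\|u_i\|^4$, and they are admissible. All $o(\cdot)$ terms below are uniform over admissible points.

For $M=UU^T$ we have
$$f(U)=\tfrac\alpha2\|M-M^*\|_F^2+\tfrac12\langle\Delta,M\circ M\rangle-\langle\Delta',M\rangle+\text{const}.$$
Both $M$ and $M\circ M$ are positive semidefinite, so each inner product is bounded by a spectral norm times a trace. Hence, if all rows of $U$ have norm $O(T)$ with $T\ge1$,
$$f(U)-f(Z_\sigma)=\tfrac\alpha2\|UU^T-M^*\|_F^2+O(n\sqrt d\,T^4). \tag{2.2}$$

ANLS alternately minimizes $\frac12\|\mathcal P_E(X-UV^T)\|_F^2+\frac\lambda2\|U-V\|_F^2$ over $U\ge0$ and $V\ge0$, starting from $V_0=U_0$. Its iterates are bounded, the objective decreases, and every limit point is critical [1, Theorem 3]. A critical point with $\|\mathcal P_E(UV^T)\|_F<2\lambda+\lambda_{\min}(A)$ has $U=V$, and $U$ is critical for (1.1) [1, Theorem 1].

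At any critical point, complementarity gives
$$\langle\mathcal P_E(X-UV^T),UV^T\rangle=\tfrac\lambda2\|U-V\|_F^2\ge0,$$
so $\|\mathcal P_E(UV^T)\|_F\le\|A\|_F$. Thus $\lambda>\|A\|_F$ forces $U=V$. For such $\lambda$, (2.2) shows that **every limit point of ANLS is admissible**, for a suitable $\eta_n$, whenever $U_0$ has bounded rows and $\|U_0U_0^T-M^*\|_F=o(n)$. In the planted partition, spectral clustering of $A$ [15] followed by blockwise estimates of $p$ and $q$ gives such a start.

## 3. Row-Wise Analysis of the Critical Points

### 3.1 Problem Statement

The **profile** of node $i$ is $\xi_i=(x_{ia},\bar x_{ia})_{a\in[k]}$. Here $dx_{ia}$ and $d\bar x_{ia}$ count the observed edges and non-edges from $i$ to $C_a\setminus\{i\}$. For a profile $\xi$, put $\nu_a=x_a+\bar x_a$ and $\hat p_a=x_a/\nu_a$. When all $\nu_a>0$, define
$$y(\xi,Z)=\operatorname*{argmin}_{y\in Z\mathbb R_+^k}\ \sum_a\nu_a(y_a-\hat p_a)^2. \tag{3.1}$$
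The cone $Z\mathbb R^k_+$ lies in $\mathbb R_+^k$ and contains the columns $Zz_a$ of $B$. Our goal is to show that $Zu_i\approx y(\xi_i,Z)$.

Fix $0<\delta\le\min_a\pi_a$ and set
$$\mathcal D=\{i:\min_a\nu_{ia}<\delta\},\qquad \mu=\sqrt{\lambda_{\min}(B)/k},\qquad\gamma=\delta\mu^2/8.$$
For a given $U$, let
$$G_i=\frac1d\sum_jW_{ij}u_ju_j^T,\qquad b_i=\frac1d\sum_jA_{ij}u_j.$$
Given $Z\in\mathcal Z$, call node $j$ *close* if $\|u_j-z_{\sigma_j}\|\le\mu/2$.

### 3.2 Accuracy on Average

**Lemma 1 (Basic Bounds).**

(a) At a critical point, $u_i$ minimizes $\frac12u^TG_iu-b_i^Tu$ over $u\ge0$. Moreover, $u_i^TG_iu_i\le C_0$ and $\|u_i\|^4\le C_0d$.

(b) For $S\subseteq[n]$ and $c>0$, at most $C|S|/(c^2d)$ nodes $i$ satisfy $|\sum_{j\in S}W_{ij}-\alpha|S||\ge cd$.

(c) If $i$ has at least $\delta d/2$ close neighbors in every community, then $G_i\succeq\gamma I$.

**Proof.** (a) Row $i$ of $\nabla f$ is $2d(G_iu_i-b_i)$, which gives the first claim. With $M=UU^T$, complementarity and Cauchy–Schwarz give
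$$\sum_jW_{ij}M_{ij}^2=\sum_jA_{ij}M_{ij}\le (C_0d)^{1/2}\Big(\sum_jW_{ij}M_{ij}^2\Big)^{1/2}.$$
The left side equals $d\,u_i^TG_iu_i$ and is at least $M_{ii}^2=\|u_i\|^4$.

(b) This follows from $\|\Delta\mathbf 1_S\|^2\le Cd|S|$.

(c) For a unit vector $w$ we have $\|Zw\|^2\ge k\mu^2$, so $|\langle z_a,w\rangle|\ge\mu$ for some $a$. Each close neighbor in $C_a$ contributes at least $\mu^2/(4d)$ to $w^TG_iw$. ∎

**Lemma 2 (Frobenius Consistency).** For every admissible $U$ there is $Z\in\mathcal Z$ with $\|U-Z_\sigma\|_F^2=o(n)$.

**Proof.** Let $T=d^{1/16}$, $S_a=\{i:U_{ia}>T\}$ and $S=\bigcup_aS_a$. Nonnegativity gives $M_{ij}\ge T^2$ on $S_a\times S_a$. By Lemma 1(a),
$$T^4\big(\alpha|S_a|^2-C\sqrt d\,|S_a|\big)\le T^4\,\mathbf 1_{S_a}^TW\mathbf 1_{S_a}\le C_0d|S_a|.$$
Hence $|S|=O(nd^{-1/4})$.

Let $U'$ be $U$ with the rows in $S$ set to zero. Each affected entry then costs at most $1/2$, so $f(U')\le f(U)+C_0d|S|$. Admissibility and (2.2) give
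$$\|U'U'^T-M^*\|_F^2=O\big(n^2(\eta_n+d^{-1/4})\big)=o(n^2).$$

For $n\times k$ matrices $P,Q$ with $Q$ of rank $k$, [16, Lemma 5.4] states that
$$\min_{O\text{ orthogonal}}\|P-QO\|_F^2\le\frac{\|PP^T-QQ^T\|_F^2}{2(\sqrt2-1)\,\sigma_k(Q)^2}.$$
Since $\sigma_k(Z_\sigma)^2$ has order $n$, we obtain $\|U'-Z_\sigma O\|_F^2=o(n)$ for some $O$. As $U'\ge0$, the negative part of $ZO$ is $o(1)$. By compactness, $ZO$ is within $o(1)$ of a member of $\mathcal Z$, which we rename $Z$. Thus $\|U'-Z_\sigma\|_F^2=o(n)$.

It remains to control the rows in $S$. All but $o(n)$ nodes are close. Apply Lemma 1(b) to the close nodes of each community, and then Lemma 1(c). This gives $G_i\succeq\gamma I$, and hence $\|u_i\|^2\le C_0/\gamma$, for all but $O(n/d)$ nodes. So in fact $|S|=O(n/d)$. By Lemma 1(a), $\|U-U'\|_F^2=O(n/\sqrt d)$. ∎

### 3.3 A Comparison System

Let $\mathcal K$ be the closed convex set of pairs $(G,b)$ with $G\succeq\gamma I$ and $\|b\|\le C_0+2$. On $\mathcal K$ define
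$$\Phi(G,b)=\operatorname*{argmin}_{u\ge0}\ \tfrac12u^TGu-b^Tu.$$
Complementarity gives $\|\Phi\|\le R:=(C_0+2)/\gamma$. Adding the variational inequalities at two points gives
$$\gamma\|\Phi(G,b)-\Phi(G',b')\|\le\|b-b'\|+R\|G-G'\|_F.$$
Let $\Psi$ be $\Phi$ composed with the Euclidean projection onto $\mathcal K$. Then $\Psi$ is globally Lipschitz and bounded by $R$.

Consider parameters $\Theta=(\Gamma,\beta_1,\dots,\beta_k)$ with $\Gamma$ symmetric, $\|\Gamma\|_F\le2$ and $\|\beta_a\|\le2$. For $V\in\mathbb R^{n\times k}$ put
$$G_i^\Theta(V)=\Gamma+\frac1d\sum_j\Delta_{ij}v_jv_j^T,\qquad b_i^\Theta(V)=\beta_{\sigma_i}+\frac1d\sum_j\Delta'_{ij}v_j.$$
Let $F^\Theta(V)$ have rows $\Psi(G_i^\Theta(V),b_i^\Theta(V))$, and let $\psi_a=\Psi(\Gamma,\beta_a)$. By (2.1), for all $U,V$,
$$\begin{aligned}\sum_i\|G_i^\Theta(U)-G_i^\Theta(V)\|_F^2&\le\frac Cd\sum_j\|u_ju_j^T-v_jv_j^T\|_F^2,\\ \sum_i\|b_i^\Theta(U)-b_i^\Theta(V)\|^2&\le\frac Cd\|U-V\|_F^2.\end{aligned} \tag{3.2}$$

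**Lemma 3 (Accuracy in Every Neighborhood).** W.h.p., for all $\Theta$ simultaneously, $F^\Theta$ has a unique fixed point $V$, and
$$\sum_j\|v_j-\psi_{\sigma_j}\|^2\le\frac{Cn}d,\qquad\max_i\frac1d\sum_jW_{ij}\|v_j-\psi_{\sigma_j}\|^2\le\frac{C}{\sqrt{\log d}}.$$

**Proof.** On matrices whose rows have norm at most $R$, (3.2) shows that $F^\Theta$ is a contraction with factor $O(d^{-1/2})$. This gives the fixed point. The first bound follows from (3.2) with $U=0$, because $F^\Theta(0)$ has rows $\psi_{\sigma_j}$.

Fix $\Theta$ and $i$. Set row and column $i$ of $\Delta$ and $\Delta'$ to zero, and call the resulting map $F^{(i)}$. The spectral bounds in (2.1) remain valid for the modified matrices. Whenever they hold, $F^{(i)}$ has a fixed point $V^{(i)}$ satisfying the first bound. Both this event and $V^{(i)}$ depend only on pairs not containing $i$.

The matrices $F^\Theta(V^{(i)})$ and $F^{(i)}(V^{(i)})$ differ by at most $2R$ in row $i$. In the other rows together, they differ in Frobenius norm by at most $C(\|\Delta e_i\|+\|\Delta'e_i\|)/d$. By contraction,
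$$\|V-V^{(i)}\|_F\le C. \tag{3.3}$$

Condition on the pairs not containing $i$. The sum $\sum_{j\ne i}W_{ij}\|v_j^{(i)}-\psi_{\sigma_j}\|^2$ has independent terms in $[0,4R^2]$ and mean at most $\alpha\cdot Cn/d=C$. By Chernoff's bound, it exceeds $s=d/\sqrt{\log d}$ with probability at most
$$(eC/s)^{s/(4R^2)}\le\exp(-c\,d\sqrt{\log d})$$
for some $c>0$. This is smaller than every power of $1/n$.

Take a union bound over $i$ and a $1/n$-net of parameters $\Theta$, which has polynomial size. With (3.3), this gives the second bound on the net. Moving $\Theta$ by $1/n$ moves each $\psi_a$ by $O(1/n)$ and, by contraction, moves $V$ by $O(n^{-1/2})$ in Frobenius norm. So the bound holds for all $\Theta$. ∎

### 3.4 The Rows of an Admissible Solution

**Theorem 1.** W.h.p., for every admissible $U$ there are $Z\in\mathcal Z$ and a set $\mathcal N\supseteq\mathcal D$ with $|\mathcal N|\le d|\mathcal D|$ such that
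$$\|U-Z_\sigma\|_F^2=o(n),\qquad\max_{i\notin\mathcal N}\|Zu_i-y(\xi_i,Z)\|=o(1).$$

**Proof.** Take $Z$ from Lemma 2, and choose
$$\Gamma=\frac1n\sum_ju_ju_j^T,\qquad\beta_a=\frac1n\sum_jB_{a\sigma_j}u_j.$$
Then $G_i^\Theta(U)=G_i$ and $b_i^\Theta(U)=b_i$. By Lemma 2, $(\Gamma,\beta_a)$ is within $o(1)$ of $(\Gamma^0,\Gamma^0z_a)\in\mathcal K$, where $\Gamma^0=\sum_c\pi_cz_cz_c^T$. Hence $\Theta$ is in the allowed range and $\psi_a=z_a+o(1)$. Let $V$ be the fixed point of $F^\Theta$.

(i) *The rows of $V$.* Lemma 3 gives
$$\|V-Z_\sigma\|_F^2=o(n),\qquad\max_i\frac1d\sum_jW_{ij}\|v_j-z_{\sigma_j}\|^2=o(1). \tag{3.4}$$
Write $G_i^\Theta(V)=\frac1d\sum_jW_{ij}v_jv_j^T+\big(\Gamma-\frac1n\sum_jv_jv_j^T\big)$, and similarly for $b_i^\Theta(V)$. Then, uniformly in $i$,
$$G_i^\Theta(V)=\sum_a\nu_{ia}z_az_a^T+o(1),\qquad b_i^\Theta(V)=\sum_ax_{ia}z_a+o(1).$$
In particular, $\|b_i^\Theta(V)\|\le C_0+1$ for all $i$. For $i\notin\mathcal D$ the pair of main terms lies in $\mathcal K$, and its quadratic program is (3.1) with $y=Zu$. Therefore $Zv_i=y(\xi_i,Z)+o(1)$.

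(ii) *Rows at which $U$ may violate the comparison system.* Put $\omega=\|U-V\|_F^2$, which is $o(n)$, and let $\mathcal S=\{i:(G_i,b_i)\notin\mathcal K\}$. We claim that
$$|\mathcal S|\le|\mathcal D|+C\omega/d. \tag{3.5}$$

If $\|b_i\|>C_0+2$, then $\|b_i-b_i^\Theta(V)\|\ge1$. By (3.2), this happens for at most $C\omega/d$ nodes.

Now suppose $i\notin\mathcal D$ and $G_i\not\succeq\gamma I$. By Lemma 1(c), $i$ has at least $\delta d/2$ neighbors that are not close. By (3.4), only $o(d)$ of them have $\|v_j-z_{\sigma_j}\|>\mu/4$. So $i$ has at least $\delta d/3$ neighbors in
$$Y=\{j:\|u_j-v_j\|>\mu/4\}.$$
Since $|Y|\le C\omega=o(n)$, Lemma 1(b) allows at most $C\omega/d$ such nodes $i$. This proves (3.5).

(iii) *Comparison.* For $i\notin\mathcal S$, Lemma 1(a) gives $u_i=\Psi(G_i,b_i)$, so $\|u_i\|\le R$. For $i\in\mathcal S$, it gives $\|u_i-v_i\|^2\le C\sqrt d$ and $\|u_iu_i^T-v_iv_i^T\|_F^2\le Cd$. The Lipschitz property of $\Psi$, (3.2) and (3.5) now yield
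$$\omega\le\frac Cd\big(\omega+d|\mathcal S|\big)+C\sqrt d\,|\mathcal S|\le\frac{C\omega}{\sqrt d}+C\sqrt d\,|\mathcal D|.$$
Thus $\omega\le C\sqrt d\,|\mathcal D|$. Let $\mathcal N$ consist of $\mathcal D$ and the at most $Cd^{3/4}|\mathcal D|$ nodes with $\|u_i-v_i\|>d^{-1/8}$. Part (i) completes the proof. ∎

Theorem 1 shows what masking retains and what it discards. Unless a sign constraint is active, row $i$ records the edge frequencies $\hat p_{ia}$, but not the number of observations behind each frequency.

## 4. Recovery Thresholds

From now on the model is the planted partition. By **$k$-means rounding** we mean choosing $k$ centers whose $k$-means cost on the rows of $U$ is within a fixed factor of optimal, and assigning each row to its nearest center. Errors are counted up to a permutation of the labels.

### 4.1 From Rows to Labels

Let $h(x,m)=x\log(x/m)-x+m$. The rate of a profile for a node of community $c$ is
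$$I_c(\xi)=\sum_a\Big[h\big(x_a,\tfrac{B_{ca}}k\big)+h\big(\bar x_a,\tfrac{1-B_{ca}}k\big)\Big]=\sum_a\Big[h\big(\nu_a,\tfrac1k\big)+\nu_a\mathrm{KL}(\hat p_a\|B_{ca})\Big].$$
For fixed $\hat p$, the minimum over $\nu$ is attained at $\nu_a=\frac1ke^{-\mathrm{KL}(\hat p_a\|B_{ca})}$ and equals
$$\frac1k\sum_a\big(1-e^{-\mathrm{KL}(\hat p_a\|B_{ca})}\big). \tag{4.1}$$

**Lemma 4 (Counting Profiles).** Fix $\varepsilon>0$.

(a) For fixed $s>0$, w.h.p. at most $n^{1-ts+\varepsilon}$ nodes have $I_{\sigma_i}(\xi_i)\ge s$.

(b) If $\xi$ has positive entries and $tI_c(\xi)<1$, then w.h.p. at least $n^{1-tI_c(\xi)-\varepsilon}$ nodes of $C_c$ have $\xi_i=\xi+O(1/d)$.

**Proof.** The counts to different communities are independent and trinomial. Stirling's formula gives
$$\mathbb P(\xi_i=\xi)=\exp(-dI_{\sigma_i}(\xi)+o(d)),$$
uniformly over the $O(d^{2k})$ possible values of $\xi$ in any bounded set. Part (a) follows from (2.1) and Markov's inequality.

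For (b), fix $S\subset C_c$ with $|S|=\lfloor n/d^2\rfloor$. The profiles of its nodes, computed only from pairs leaving $S$, are independent and satisfy the same estimate. The number that equal a given possible value $\xi+O(1/d)$ is binomial with mean $n^{1-tI_c(\xi)+o(1)}\to\infty$. Independently of these profiles, each node has another neighbor in $S$ with probability at most $1/d$. By Markov's inequality, w.h.p. at least half of the counted nodes have none. ∎

**Lemma 5 (Rounding).** Let $0<I^*<1/k$. Suppose that for all $c$ and all $Z\in\mathcal Z$, the inequality $I_c(\xi)<I^*$ implies $y_c(\xi,Z)>\max_{a\ne c}y_a(\xi,Z)$. Then for every $\varepsilon>0$, w.h.p. $k$-means rounding of every admissible $U$ makes at most $n^{1-tI^*+\varepsilon}$ errors.

**Proof.** Since $h(0,1/k)=1/k$, we can choose $\delta$ with $h(\delta,1/k)>I^*$. Lemma 4(a) then gives, for some $\varepsilon_0>0$, w.h.p.
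$$|\mathcal N|\le d|\mathcal D|\le n^{1-tI^*-\varepsilon_0}. \tag{4.2}$$

The $k$-means cost is $O(\|U-Z_\sigma\|_F^2)=o(n)$. Hence the centers are $z_a+o(1)$, up to a permutation. All the $z_a$ have the same norm, so
$$\|u-z_a\|^2-\|u-z_c\|^2=2\big[(Zu)_c-(Zu)_a\big].$$

Fix $I'<I^*$. On the compact set $\{I_c\le I'\}\times\mathcal Z$ we have $\nu_a\ge\delta$, and $y$ is continuous. So the margin $y_c-\max_{a\ne c}y_a$ is bounded below by a positive constant. By Theorem 1, every node outside $\mathcal N$ with $I_{\sigma_i}(\xi_i)\le I'$ is classified correctly. Apply Lemma 4(a) with $I'$ close to $I^*$. ∎

### 4.2 Two Communities

An **affine rule** labels the rows according to their side of a line in $\mathbb R^2$. The line may depend on the data and even on the true labels. This class includes 2-means rounding, and taking the larger entry of each row after any rotation or rescaling of the columns.

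**Theorem 2.** Let $k=2$, let $t_{\rm mask}$ be given by (1.2), and fix $\varepsilon>0$. W.h.p. the following hold for every admissible $U$.

(a) The 2-means rounding makes at most $n^{1-t/t_{\rm mask}+\varepsilon}$ errors. In particular, recovery is exact if $t>t_{\rm mask}$.

(b) If $t<t_{\rm mask}$, every affine rule makes at least $n^{1-t/t_{\rm mask}-\varepsilon}$ errors.

**Proof.** Put $I^*=1/t_{\rm mask}$. Taking $\theta=p$ in (1.2) shows that $I^*<1/2$.

(a) We verify the hypothesis of Lemma 5, taking $c=1$ by symmetry. Let $I_1(\xi)<I^*$, so that both $\nu_a$ are positive.

Suppose $\hat p_1\le\hat p_2$, and let $\theta$ be the point of $[q,p]$ nearest to $\hat p_1$. Then $\mathrm{KL}(\theta\|p)\le\mathrm{KL}(\hat p_1\|p)$ and $\mathrm{KL}(\theta\|q)\le\mathrm{KL}(\hat p_2\|q)$. By (4.1), $I_1(\xi)\ge I^*$, a contradiction. Hence $\hat p_1>\hat p_2$.

The cone $Z\mathbb R_+^2$ is a sector of the quadrant containing $(p,q)$ and $(q,p)$. If $\hat p$ lies in it, then $y=\hat p$. Otherwise $\hat p$ lies between the first axis and the lower edge of the sector, and this edge is strictly below the diagonal. Rescaling the axes by $\sqrt{\nu_a}$ preserves this order and turns (3.1) into a Euclidean projection. So $y$ is a nonzero point of the lower edge. In both cases $y_1>y_2$.

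(b) Let $\theta$ attain the minimum in (1.2). We may assume $\varepsilon<\min\{\varepsilon_0,1-tI^*\}$, with $\varepsilon_0$ from (4.2). Choose three noncollinear points $y^{(1)},y^{(2)},y^{(3)}$ very near $(\theta,\theta)$. They lie in the cone spanned by $(p,q)$ and $(q,p)$, and hence in $Z\mathbb R_+^2$ for every $Z\in\mathcal Z$.

At $\hat p=(\theta,\theta)$, the value (4.1) equals $I^*$ for both $c=1$ and $c=2$. By continuity, for each $c$ and $m$ there is a profile with $\hat p=y^{(m)}$ and $tI_c<tI^*+\varepsilon/2$. Lemma 4(b), (4.2) and Theorem 1 show that, for each $m$, *each* community has at least $n^{1-tI^*-\varepsilon}$ nodes with $Zu_i=y^{(m)}+o(1)$.

There is $r>0$ such that every line is at distance at least $r$ from one of the three points. An affine rule in $u$ is also affine in $Zu$, so it gives the same label to all the nodes near that point. Those from one of the two communities are misclassified. ∎

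Part (b) applies to the global minimizer. It also applies to ANLS started at the ground truth: below $t_{\rm mask}$, the iteration moves some rows to the wrong side.

### 4.3 Comparison with Zero Imputation and with the Optimum

**Theorem 3.** Let $k=2$ and $0<q<p<1$. Then
$$t_{\rm opt}\ \le\ t_{\rm mask}\ \le\ t_{\rm opt}+\frac1{1+\rho}\ <\ t_{\rm zero}. \tag{4.3}$$
The first inequality is an equality if and only if $p+q=1$ and $p/q\le e^2$. The supremum of $t_{\rm mask}-t_{\rm opt}$ over $(p,q)$ is 1, and
$$\frac1{2(1-q)}<\frac{t_{\rm zero}}{t_{\rm mask}}<\frac1{1-p}. \tag{4.4}$$

**Proof.** Put $a=e^{-\mathrm{KL}(\theta\|p)}$, $b=e^{-\mathrm{KL}(\theta\|q)}$ and $\theta_0=\sqrt{pq}/\rho\in(q,p)$. Direct calculation gives
$$\sqrt{ab}=\rho\,e^{-\mathrm{KL}(\theta\|\theta_0)}. \tag{4.5}$$

(i) *The inequalities (4.3).* At $\theta_0$ we have $a+b\ge2\rho$, so $t_{\rm mask}\ge1/(1-\rho)=t_{\rm opt}$. For every $\theta$, the inequality $(1-a)(1-b)\ge0$ gives $a+b\le1+ab\le1+\rho^2$. Therefore
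$$t_{\rm mask}\le\frac2{1-\rho^2}=t_{\rm opt}+\frac1{1+\rho}.$$
Write $p=\sin^2\phi$ and $q=\sin^2\phi'$ with $0<\phi'<\phi<\pi/2$. Then $\rho=\cos(\phi-\phi')$, and
$$\sqrt{1-\rho^2}=\sin(\phi-\phi')>\sin\phi-\sin\phi'=\sqrt p-\sqrt q.$$
This is the last inequality.

(ii) *The size of the gaps.* As $(p,q)\to(1,0)$ we have $t_{\rm opt}\to1$, while $t_{\rm mask}>2$ always. So the supremum is 1. Next,
$$\frac{t_{\rm zero}}{t_{\rm opt}}=1+\Big(\frac{\sqrt p+\sqrt q}{\sqrt{1-p}+\sqrt{1-q}}\Big)^2\in\Big(\frac1{1-q},\frac1{1-p}\Big).$$
Together with $t_{\rm opt}\le t_{\rm mask}<2t_{\rm opt}$, this gives (4.4).

(iii) *Equality.* We have $t_{\rm mask}=t_{\rm opt}$ exactly when $\max_\theta(a+b)=2\rho$. By (4.5), this requires $a=b$ at $\theta_0$.

Let $g(x)=1/(1+e^{-x})$, and write $p=g(m+r)$ and $q=g(m-r)$ with $r>0$. Then $\theta_0=g(m)$, and $a=b$ at $\theta_0$ means $2r\,g(m)=\int_{m-r}^{m+r}g$. However,
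$$g(m+x)+g(m-x)-2g(m)=\frac{\sinh m}{\cosh m+\cosh x}-\frac{\sinh m}{\cosh m+1}$$
has a fixed nonzero sign for $x\ne0$ unless $m=0$. So $m=0$, that is, $p+q=1$.

In that case, put $L=\log(p/q)$ and $\theta=\frac12+x$. Then
$$a+b=2\rho\,e^{-\mathrm{KL}(\frac12+x\|\frac12)}\cosh(Lx).$$
The bounds $\mathrm{KL}(\frac12+x\|\frac12)\ge2x^2$ and $\log\cosh(Lx)\le L^2x^2/2$ are both exact to second order at $x=0$. Hence the maximum is $2\rho$ if and only if $L\le2$. ∎

Thus Masked SymNMF needs fewer than $\log n$ extra observations per node, compared with the best possible method. By (4.4), its gain over zero imputation is unbounded for dense networks and small for sparse ones. The following values are computed from the formulas above.

| $(p,q)$ | $t_{\rm opt}$ | $t_{\rm mask}$ | $t_{\rm zero}$ |
|---|---|---|---|
| $(0.5,\,0.1)$ | 9.47 | at most 10 | 13.09 |
| $(0.8,\,0.2)$ | 5 | 5 | 10 |
| $(0.9,\,0.8)$ | 99.50 | at most 100 | 679.4 |

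### 4.4 Any Number of Communities

For $k\ge3$, the projection (3.1) may reorder coordinates, and it depends on the factor $Z$. The next result holds for every $Z$. Put
$$v_0=\max\{p(1-p),\,q(1-q)\},\qquad v=\min\{\tfrac14,\ v_0e^{(p-q)/v_0}\}.$$

**Theorem 4.** Let $k\ge2$. W.h.p., $k$-means rounding of every admissible $U$ is exact in each of the following cases.

(a) $t>k/\big(1-e^{-(p-q)^2/(4v)}\big)$. For fixed $q$, this bound is $(1+o(1))t_{\rm opt}$ as $p\downarrow q$.

(b) $p+q=1$, $p\le0.87$ and $t>t_{\rm opt}$. Here $t_{\rm opt}=t_{\rm zero}/2$.

**Proof.** Let $\xi$ be a profile with all $\nu_a>0$, and suppose that $y=y(\xi,Z)$ has $y_{c'}\ge y_c$ for some $c'\ne c$. By Lemma 5, it suffices to bound $I_c(\xi)$ from below.

Put $w=y-Be_c$, so that $w_{c'}-w_c\ge p-q$. Since $Be_c\in Z\mathbb R^k_+$, optimality in (3.1) gives
$$\sum_a\nu_aw_a(\hat p_a-y_a)\ge0. \tag{4.6}$$
Let $s>0$ and $\ell=sw$. Apply the inequality $h(x,m)\ge\zeta x-m(e^\zeta-1)$, with $\zeta=\ell_a(1-y_a)$ for $x_a$ and $\zeta=-\ell_ay_a$ for $\bar x_a$. The terms linear in the profile sum to $s$ times the left side of (4.6). Hence
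$$kI_c(\xi)\ge\sum_a\Big[1-\exp\big(\Lambda_{B_{ca}}(\ell_a)-\ell_a^2/s\big)\Big], \tag{4.7}$$
where $\Lambda_b(x)=\log(1-b+be^x)-bx$. Note that $\Lambda_b(0)=\Lambda_b'(0)=0$ and $\Lambda_b''(x)\le\min\{\frac14,\,b(1-b)e^{|x|}\}$.

(a) Choose $s$ so that $\|\ell\|=(p-q)/(\sqrt2\,v)$. Since $\|w\|\ge(p-q)/\sqrt2$, we have $s\le1/v$. Also $|\ell_a|\le(p-q)/v_0$, so $\Lambda_{B_{ca}}(\ell_a)\le v\ell_a^2/2$. Then (4.7) gives
$$kI_c(\xi)\ge\sum_a\big(1-e^{-v\ell_a^2/2}\big)\ge1-e^{-v\|\ell\|^2/2}=1-e^{-(p-q)^2/(4v)}.$$
As $p\downarrow q$, both this quantity and $2(1-\rho)$ are asymptotic to $(p-q)^2/(4q(1-q))$.

(b) Put $L=\log(p/q)$ and $\tau=p-q=\tanh(L/2)$, so that $\rho=1/\cosh(L/2)$. At $p=0.87$ we have $L<1.901$ and $2\tanh L>1.912$. By concavity of $\tanh$, for all $p\le0.87$,
$$L\le2\tanh L=\frac{4\tau}{1+\tau^2}. \tag{4.8}$$

Choose $s=2L/\tau$ and let $\kappa(x)=x^2/s-\Lambda_q(x)$. By (4.8), $\kappa''\ge\tau/L-\frac14\ge0$. So $\kappa$ is convex with minimum $\kappa(0)=0$. Since $\Lambda_p(x)=\Lambda_q(-x)$, every term in (4.7) is nonnegative, and
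$$kI_c(\xi)\ge2-e^{-\kappa(-\ell_c)}-e^{-\kappa(\ell_{c'})},\qquad-\ell_c+\ell_{c'}\ge2L.$$
Scaling both arguments toward zero does not increase this lower bound. We may therefore assume that they are $L+x$ and $L-x$.

From $e^{\Lambda_q(x)}=\rho\,e^{\tau x/2}\cosh((x-L)/2)$ we obtain
$$e^{-\kappa(L+x)}+e^{-\kappa(L-x)}=2\rho\cosh\frac x2\,\cosh\frac{\tau x}2\;e^{-\tau x^2/(2L)}\le2\rho\exp\Big[x^2\Big(\frac{1+\tau^2}8-\frac\tau{2L}\Big)\Big].$$
By (4.8), this is at most $2\rho$. Thus $I_c(\xi)\ge2(1-\rho)/k=1/t_{\rm opt}$. Finally, $\rho>1/2$, so $1/t_{\rm opt}<1/k$ and Lemma 5 applies. ∎

## 5. Conclusion and Future Work

For two equal communities, we determined the exact recovery threshold and error exponent of Masked SymNMF. It beats every method based on the zero-imputed matrix and is within one unit of the information-theoretic threshold. For any number of communities, it is optimal when $p+q=1$ and $p\le0.87$.

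Three questions remain open. The first is the sharp threshold for $k\ge3$ and general $(p,q)$, which may depend on the factor $Z$ selected by the minimizer. The second is whether ANLS reaches an admissible point from a random start or with a small penalty $\lambda$. The third is how the graph regularization of [1] changes the threshold.
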